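# A Short Proof of the Generalization Bound for Narrowband Spectral Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partially observed graph signals can be interpolated by sparse coding over a learnt dictionary of narrowband spectral kernels. The main theorem of Kar, Turhan and Vural bounds the error of this method at the missing nodes by its error at the observed ones. We derive such a bound from one comparison with the zero coefficient vector and one lower-tail inequality. The resulting failure probability is explicit and exponentially small in the data size. We then recover the original statement, with unchanged constants, when the graphs exceed a logarithmic size, when the data set is large, and whenever the original argument is valid. Some restriction is unavoidable, since we show that the statement as printed is false in general. The same comparison gives their second theorem in full.

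## I. Introduction

Interpolating a signal on a network is worthwhile only if a good fit at the observed nodes says something about the remaining nodes. Kar, Turhan and Vural [1] study this question for an algorithm that learns $J$ Gaussian spectral kernels from about $K$ incomplete signals on each of $M$ graphs. Their main result, [1, Theorem 1], bounds the expected error at the missing nodes by the training error plus a margin, except with probability $\tau+O(1/(MK))$.

Their proof splits the generalization gap into three terms and estimates each by a different inequality. It also needs a variance lemma, which compares the learnt coefficients with the true ones through a mismatched dictionary. Their second theorem requires another decomposition and two more lemmas.

In this paper we compare the learnt coefficients with zero instead. This shows that no residual is longer than the observed signal, whatever the dictionary. The training error on a small cell of parameters is then bounded below by a single sum of independent nonnegative variables, and a tail bound for that sum completes the proof. Neither the error in the coefficients nor the mismatch with the true dictionary has to be estimated.

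We do not prove [1, Theorem 1] verbatim for all parameter values, because it is false in that generality. One step of its proof treats the learnt parameters as independent of the training data, and we give a counterexample satisfying all its hypotheses. With no added hypothesis, we prove an exponential bound in which an explicit quantity replaces the covering number of [1]. We also prove the printed bound under any one of four conditions, one of which is the step in question.

Section II discusses earlier work, and Section III recalls the model and the statement of [1]. Section IV presents the results, and Section V concludes. The proofs are in the appendices.

## II. Related Work

Parametric spectral dictionaries on graphs were studied in [2]. The narrowband model was developed in [3], [4] and analyzed in [1]. We know of no other proof of the bounds in [1].

For fully observed signals, the sample complexity of dictionary learning is treated in [5]–[7]. The closest of these is the work of Gribonval *et al.* [7], who also bound codes by comparison with zero and then cover the dictionary class. They control the penalized cost from both sides, while we need the residual norm from one side. Stability of the Lasso reconstruction under a change of dictionary is a step in the work of Mehta and Gray [8]. Our Lemma 2 is a version of that fact with a direct proof.

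The probabilistic tools are classical. Taking the extreme value of a loss over a cell goes back to Wald [9], and is an instance of the bracketing method of Blum [10] and DeHardt [11]. The lower-tail inequality is that of Maurer [12], whose short proof we include. Recent one-sided risk bounds for general nonnegative losses appear in [13]. Our contribution is to apply these tools to [1], recover its constants, and give the counterexample.

## III. Graph Signal Model

### A. Dictionaries, Signals and Errors

The setting is that of [1, Section V]. Graph $m\in\{1,\dots,M\}$ has $N^m$ nodes and normalized Laplacian $\mathbf L^m$. The parameter vector $\psi=(\mu_j,s_j)_{j\le J}$ ranges over a compact set $\Psi\subset\mathbb R^{2J}$ on which $|s_j|\ge s_{\min}>0$. It generates the dictionaries
$$
\mathbf D^m(\psi)=[\,\hat g_1(\mathbf L^m)\ \cdots\ \hat g_J(\mathbf L^m)\,],\qquad \hat g_j(\lambda)=e^{-(\lambda-\mu_j)^2/s_j^2}.
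$$

A signal on graph $m$ is $\mathbf y^m=\mathbf D^m(\psi^m)\mathbf x^m+\mathbf w^m$ for a fixed $\psi^m$. The entries of $\mathbf x^m$ are independent centered Laplace variables of scale $\delta$, and $\mathbf w^m$ is white Gaussian noise of variance $\sigma^2$. A selection matrix $\mathbf S^m$ with arbitrary distribution extracts $R^m\ge1$ observed entries, and $\overline{\mathbf S}^m$ extracts the others. The variables $\mathbf x^m,\mathbf w^m,\mathbf S^m$ are independent.

Put $\eta=\eta_x/\eta_w$, where $\eta_x,\eta_w>0$ are the weights of the algorithm. Define
$$
\tilde{\mathbf x}^m(\psi)\in\arg\min_{\mathbf x}\ \|\mathbf S^m\mathbf y^m-\mathbf S^m\mathbf D^m(\psi)\mathbf x\|^2+\eta\|\mathbf x\|_1, \tag{1}
$$
$$
e^m(\psi)=\frac{\|\mathbf S^m(\mathbf y^m-\mathbf D^m(\psi)\tilde{\mathbf x}^m(\psi))\|}{R^m},\qquad
\bar e^m(\psi)=\frac{\|\overline{\mathbf S}^m(\mathbf y^m-\mathbf D^m(\psi)\tilde{\mathbf x}^m(\psi))\|}{N^m-R^m}.
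$$

The training set contains $K^m$ copies of $(\mathbf S^m,\mathbf y^m)$, marked by a subscript $i$ and independent over all $(m,i)$. The algorithm alternately minimizes
$$
\sum_j\big(\mu_j^2+\eta_s(s_j-s_0)^2\big)+\sum_{m,i}\Big(\eta_w\|\mathbf S_i^m(\mathbf y_i^m-\mathbf D^m(\psi)\tilde{\mathbf x}_i^m)\|^2+\eta_x\|\tilde{\mathbf x}_i^m\|_1\Big) \tag{2}
$$
over $\psi\in\Psi$ and over the coefficients, until the value stops decreasing. Its output is $\tilde\psi$. Writing $\operatorname{avg}(a_i^m)=\frac1M\sum_m\frac1{K^m}\sum_i a_i^m$, set
$$
Z(\psi)=\operatorname{avg}(e_i^m(\psi)),\qquad \mathcal L(\psi)=\frac1M\sum_mE[e^m(\psi)],\qquad \mathrm{Err}=E\big[\operatorname{avg}(\bar e_i^m(\tilde\psi))\big].
$$

### B. Assumptions and the Original Bound

The two assumptions of [1] are
$$
\mathrm{Err}\le\frac1M\sum_mE[\bar e^m(\tilde\psi)],\qquad
\big|E[\bar e^m(\psi)]-E[e^m(\psi)]\big|\le\mathcal E\quad\text{for all }m,\psi. \tag{3}
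$$
As in the proof given there, $E[\bar e^m(\tilde\psi)]$ averages over a fresh signal with $\tilde\psi$ held fixed. We use (3) only through its consequence
$$
\mathrm{Err}\le\mathcal L(\tilde\psi)+\mathcal E. \tag{4}
$$

Let $\mathcal N_\epsilon$ be the number of open balls of radius $\epsilon$ needed to cover $\Psi$ in the pseudometric $d(\psi,\psi')=\max_mE|e^m(\psi)-e^m(\psi')|$. Let
$$
C_R^m=E[(R^m)^{-2}]\big(2N^m\sigma^2+4(JN^m\delta)^2+\eta JN^m\delta\big),\qquad V=\frac1{M^2}\sum_m\frac{C_R^m}{K^m}.
$$
Theorem 1 of [1] asserts that, for all $\tau,\varepsilon\in(0,1)$,
$$
P\big(\mathrm{Err}>Z(\tilde\psi)+\mathcal E+(2+\tau)\varepsilon\big)\le\tau+\frac{\mathcal N_{\tau\varepsilon}V}{\varepsilon^2}. \tag{$\star$}
$$
Its proof picks a center $\psi_k$ of a minimal cover with $d(\psi_k,\tilde\psi)<\tau\varepsilon$, and infers
$$
E|Z(\psi_k)-Z(\tilde\psi)|\le\tau\varepsilon. \tag{5}
$$
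This does not follow. The distance $d$ is measured on a fresh signal, whereas (5) involves the signals that determined $\tilde\psi$.

## IV. Theoretical Analysis

Let $N=\min_mN^m$ and $K=\min_mK^m$, and define
$$
\kappa^2=\sigma^2+2J\delta^2,\qquad v=\frac{\kappa^2}{M^2}\sum_m\frac{E[1/R^m]}{K^m}\le\frac{\kappa^2}{MK},
$$
$$
\beta^2=\frac{4\kappa^3\operatorname{diam}\Psi}{\eta\, s_{\min}},\qquad H_\varepsilon=2J\ln\Big(1+\frac{\beta^2}{\varepsilon^2}\Big),
$$
where the diameter is Euclidean. Our main result is the following.

**Theorem 1.** *Let $\tilde\psi$ be any estimate with values in $\Psi$, assume (3), and let $\tau,\varepsilon\in(0,1)$.*

*(a) We have*
$$
P\big(\mathrm{Err}>Z(\tilde\psi)+\mathcal E+2\varepsilon\big)\le\exp\Big(H_\varepsilon-\frac{\varepsilon^2}{2v}\Big).
$$

*(b) The bound $(\star)$ holds as printed if any one of the following holds:*

- *(i) $N\ge\kappa^2H_\varepsilon/(J\delta)^2$;*
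- *(ii) $MK\ge4\kappa^2H_\varepsilon/\varepsilon^2$;*
- *(iii) $\mathcal N_{\tau\varepsilon}\ge2H_\varepsilon$;*
- *(iv) inequality (5).*

Theorem 1 is proved in Appendix A, where we also see that $2v\le V$. Part (a) therefore implies that $(\star)$ is always true with $(1+\beta^2/\varepsilon^2)^{2J}$ in place of $\mathcal N_{\tau\varepsilon}$. This quantity has the polynomial growth in $1/\varepsilon$ that [1, Appendix G] postulates for the covering number. It does not depend on the graphs, the sampling or the data size. Part (a) also removes $\tau$ and improves the rate $O(1/(MK))$ to an exponential one.

In part (b), condition (i) reads
$$
N\ge\Big(4+\frac{2\sigma^2}{J\delta^2}\Big)\ln\Big(1+\frac{\beta^2}{\varepsilon^2}\Big).
$$
On graphs of at least this size, $(\star)$ holds for every $\tau$, every sampling distribution and every data size. Condition (ii) covers the regime $MK\to\infty$ in which [1] interprets the theorem. Condition (iv) covers every case in which the original proof is valid.

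We turn next to the size of the training error.

**Theorem 2.** *For any estimate $\tilde\psi$ with values in $\Psi$,*
$$
E[Z(\tilde\psi)]\le\xi:=\frac\kappa M\sum_mE[(R^m)^{-1/2}].
$$

The proof is in Appendix B. When the graphs have comparable sizes, $R_i^m=\Theta(R)$ and the iterations converge, [1, Theorem 2] bounds the same quantity by
$$
\frac{\sqrt{2\Theta(R)}\,\sigma+2C_x\sqrt{J\Theta(N)}}{\Theta(R)}
$$
plus two nonnegative terms. These have orders $1/\sqrt{MK}$ and $\Delta_\psi$, the spectral discrepancy between the graphs. Since
$$
\frac{\kappa}{\sqrt{R^m}}\le\frac{\sqrt{R^m}\,\sigma+\delta\sqrt{2JN^m}}{R^m},
$$
Theorem 2 gives that result with $C_x=\delta/\sqrt2$, without the two extra terms or the convergence assumption. The constant $C_x$ of [1] is no smaller, because it bounds the root mean square norms of both $\tilde{\mathbf x}_i^m$ and $\mathbf x_i^m-\tilde{\mathbf x}_i^m$.

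Applied to constant estimates, Theorem 2 shows that $\mathcal L\le\xi$ on $\Psi$. Together with (4), this gives the following.

**Corollary 1.** *Under (3), $\mathrm{Err}\le\xi+\mathcal E$.*

The probability in [1, Corollary 1] is positive only if its parameter $\alpha$ exceeds the bound of [1, Theorem 2]. Hence its final conclusion, $\mathrm{Err}\le\alpha+\mathcal E+(2+\tau)\varepsilon$, then holds with certainty.

Lastly, the conditions in Theorem 1(b) cannot simply be dropped.

**Proposition 1.** *For each $\tau\in(0,1)$ there are $\varepsilon\in(0,1)$ and an instance satisfying all the assumptions of Section III in which the right side of $(\star)$ is at most $2\tau$ and the left side is at least $1-\tau$. The algorithm may be initialized anywhere in $\Psi$. In particular, $(\star)$ fails for this instance if $\tau<1/3$.*

The construction is in Appendix E and is not needed for the other results. It is an extreme case, with disconnected graphs, weak signals and more kernels than training signals.

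## V. Conclusion

A comparison with the zero coefficient vector, followed by a one-sided tail bound, gives a short and explicit generalization bound for narrowband kernel learning. It recovers the main theorem of [1] in the regime for which that theorem was intended, although the unrestricted statement is false. Theorem 2 also shows that the two terms from which [1] derives its threshold for joint learning can be omitted from the upper bound. Explaining the threshold seen in the experiments of [1] therefore calls for a finer analysis.

## Appendix A: Proof of Theorem 1

We begin with two lemmas. Fix a graph and omit the superscript $m$. Write $\mathbf u=\mathbf S\mathbf y$ and $\mathbf r(\psi)=\mathbf u-\mathbf S\mathbf D(\psi)\tilde{\mathbf x}(\psi)$, so that $e(\psi)=\|\mathbf r(\psi)\|/R$.

**Lemma 1.** *For all $\psi$, $\ \|\mathbf r(\psi)\|^2+\eta\|\tilde{\mathbf x}(\psi)\|_1\le\|\mathbf u\|^2$. Moreover, $E[\|\mathbf u\|^2\mid\mathbf S]\le R\kappa^2$.*

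**Lemma 2.** *If $\psi,\psi'\in\Psi$ and $\|\psi-\psi'\|_\infty\le h$, then $\|\mathbf r(\psi)-\mathbf r(\psi')\|^2\le4h\|\mathbf u\|^3/(\eta s_{\min})$.*

They are proved in Appendices C and D. By Lemma 2, $e(\psi)$ is uniquely defined and continuous in $\psi$, so the infima below are measurable.

*Proof of (a).* Put $t=\varepsilon^2/(2v)$. For nonempty $B\subset\Psi$, let
$$
Z_B=\operatorname{avg}\Big(\inf_{\psi\in B}e_i^m(\psi)\Big).
$$
This is a sum of independent nonnegative variables, whose second moments add up to at most $v$ by Lemma 1. The inequalities $e^{-a}\le1-a+a^2/2$ for $a\ge0$ and $1+a\le e^a$ for real $a$ give
$$
E\big[e^{p(EZ_B-Z_B)}\big]\le e^{p^2v/2}\qquad(p>0).
$$
Markov's inequality with $p=\varepsilon/v$ yields
$$
P(EZ_B>Z_B+\varepsilon)\le e^{-t}. \tag{6}
$$

A grid of side $h=\eta s_{\min}\varepsilon^2/(4\kappa^3)$ cuts $\Psi$ into at most $(1+\operatorname{diam}\Psi/h)^{2J}=e^{H_\varepsilon}$ nonempty cells. For $\psi$ in a cell $B$, Lemma 2 gives
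$$
E\Big[e(\psi)-\inf_Be\Big]\le\varepsilon\kappa^{-3/2}E\big[\|\mathbf u\|^{3/2}/R\big]\le\varepsilon,
$$
since $E[\|\mathbf u\|^{3/2}\mid\mathbf S]\le(R\kappa^2)^{3/4}$ by Jensen's inequality. Apply (6) to every cell. Outside an event of probability at most $e^{H_\varepsilon-t}$, all cells $B$ and all $\psi\in B$ satisfy
$$
\mathcal L(\psi)\le EZ_B+\varepsilon\le Z_B+2\varepsilon\le Z(\psi)+2\varepsilon.
$$
Take $\psi=\tilde\psi$ and use (4). ∎

*Proof of (b).* Since $R^m\le N^m$, we have $C_R^m\ge2E[1/R^m](\sigma^2+2J^2N\delta^2)$. Hence
$$
\frac V{2v}\ge\frac{\sigma^2+2J^2N\delta^2}{\kappa^2}\ge1.
$$
We may assume $\varepsilon^2>\mathcal N_{\tau\varepsilon}V$, as $(\star)$ is trivial otherwise. Then $t>\mathcal N_{\tau\varepsilon}V/(2v)$. Together with $v\le\kappa^2/(MK)$, this gives
$$
t\ge\max\Big\{\frac{2J^2N\delta^2}{\kappa^2},\ \frac{MK\varepsilon^2}{2\kappa^2},\ \mathcal N_{\tau\varepsilon}\Big\}.
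$$
Each of (i)–(iii) thus implies $t\ge2H_\varepsilon$. The probability in (a) is then at most $e^{-t/2}\le1/t\le V/\varepsilon^2$, which proves $(\star)$.

Under (iv) we follow [1], with (6) replacing its variance lemma. Apply (6) to each center of the cover, viewed as a singleton, and apply Markov's inequality to (5). Outside an event of probability at most $\tau+\mathcal N_{\tau\varepsilon}e^{-t}\le\tau+\mathcal N_{\tau\varepsilon}V/\varepsilon^2$,
$$
\mathcal L(\tilde\psi)\le\mathcal L(\psi_k)+\tau\varepsilon\le Z(\psi_k)+(1+\tau)\varepsilon\le Z(\tilde\psi)+(2+\tau)\varepsilon.
$$
Again (4) gives $(\star)$. ∎

## Appendix B: Proof of Theorem 2

By Lemma 1, $e_i^m(\tilde\psi)\le\|\mathbf S_i^m\mathbf y_i^m\|/R_i^m$. By the same lemma and Jensen's inequality, the right side has mean at most $\kappa E[(R^m)^{-1/2}]$. Average over $i$ and $m$. ∎

## Appendix C: Proof of Lemma 1

The first claim compares the minimum in (1) with the value at $\mathbf x=\mathbf 0$. For the second, each $\hat g_j(\mathbf L)$ has operator norm at most 1, so each row of the dictionary has squared norm at most $J$. The coefficients are independent and centered, with variance $2\delta^2$. Each entry of $\mathbf y$ therefore has second moment at most $2J\delta^2+\sigma^2=\kappa^2$, and $\mathbf S$ selects $R$ entries independently of $\mathbf y$. ∎

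## Appendix D: Proof of Lemma 2

Write $\mathbf A=\mathbf S\mathbf D(\psi)$, $\mathbf x=\tilde{\mathbf x}(\psi)$ and $\mathbf r=\mathbf r(\psi)$, and use primes for $\psi'$. The kernels depend on $s_j$ only through $|s_j|$, so we may take all scales positive.

With $a=(\lambda-\mu_j)/s_j$, the derivatives of $\hat g_j(\lambda)$ in $\mu_j$ and $s_j$ are $2ae^{-a^2}/s_j$ and $2a^2e^{-a^2}/s_j$. Both are at most $1/s_{\min}$ in absolute value. Hence every column of $\mathbf A-\mathbf A'$ has norm at most $2h/s_{\min}$.

Optimality in (1) means that $2\mathbf A^T\mathbf r$ is a subgradient of $\eta\|\cdot\|_1$ at $\mathbf x$. Monotonicity of subgradients gives
$$
0\le\langle\mathbf A^T\mathbf r-\mathbf A'^T\mathbf r',\,\mathbf x-\mathbf x'\rangle.
$$
Adding this to the identity $\|\mathbf r-\mathbf r'\|^2=\langle\mathbf r-\mathbf r',\mathbf A'\mathbf x'-\mathbf A\mathbf x\rangle$, we obtain
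$$
\|\mathbf r-\mathbf r'\|^2\le\langle\mathbf r,(\mathbf A'-\mathbf A)\mathbf x'\rangle+\langle\mathbf r',(\mathbf A-\mathbf A')\mathbf x\rangle.
$$
By Lemma 1, each term on the right is at most $\|\mathbf u\|\cdot(2h/s_{\min})\cdot\|\mathbf u\|^2/\eta$. ∎

## Appendix E: Proof of Proposition 1

On each graph, the algorithm will be allowed to strengthen one of $q$ kernels. A choice fixed in advance rarely changes the error, so $\Psi$ is small in the distance $d$. The choice made from the data often lowers the error. Given $\tau$, we choose $q$ large, then $M$ large, and finally a scale $s\in(0,1)$ small.

**The instance.** Each graph is the disjoint union of $q$ four-cycles and one edge. The $R=4q$ cycle nodes are always observed, and the two remaining nodes never are.

Cycle $c$ of graph $m$ has successive edge weights $1-a,\,a,\,1-a,\,a$, where the numbers $a=a_{mc}\in(0,\frac12)$ are all distinct. Its Laplacian eigenvalues are $0,\,2a,\,2-2a,\,2$. The eigenvector for $2a$ is $\phi_c=\frac12(1,1,-1,-1)$, extended by zero.

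There are $J=qM$ kernels of scale $s$, one for each pair $(m,c)$. Call kernel $(m,c)$ *strong* if its center is $2a_{mc}$, and *weak* if its center is $2a_{mc}+s\sqrt{\ln2}$. For $\mathbf c\in\{0,\dots,q\}^M$, let $\psi_{\mathbf c}$ make kernel $(m,c)$ strong if $c=c_m$ and weak otherwise. Take
$$
\Psi=\{\psi_{\mathbf c}\},\quad\psi^m=\psi_{\mathbf 0},\quad K^m=\eta_x=\eta_w=1,\quad\delta=s,\quad\sigma^2=\frac\tau{40},\quad\varepsilon=\frac1{20R\sigma\sqrt q},
$$
and fix $\eta_s$ and $s_0$ arbitrarily. Realize $\mathbf x^m$ as $s$ times a standard Laplace vector. Then $\mathbf y^m\to\mathbf w^m$ pointwise as $s\to0$, with an integrable bound uniform in $s$.

Every atom is supported on one component, so (1) assigns zero coefficients to the atoms on the unobserved edge. Thus $\bar e^m=\|\overline{\mathbf S}^m\mathbf y^m\|/2$ for every $\psi$, and this is independent of the observations. The first assumption in (3) holds with equality, whether or not one conditions on the observations. Both $\mathrm{Err}$ and $E[\bar e^m]$ tend to $b=\sigma\sqrt{\pi/8}$.

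**The limit $s\to0$.** On graph $m$, subdictionary $(m,c)$ tends to $\gamma\phi_c\phi_c^T$, where $\gamma=1$ for a strong kernel and $\gamma=\frac12$ for a weak one. Subdictionaries $(m',c)$ with $m'\ne m$ tend to zero there.

Put $z_c=\langle\phi_c,\mathbf w^m\rangle$ and $\rho^2=\|\mathbf S^m\mathbf w^m\|^2-\sum_cz_c^2$. Then $\rho^2/\sigma^2$ is chi-squared with $3q$ degrees of freedom and is independent of the $z_c$.

Producing the fit $f\phi_c$ costs $2|f|/\gamma$ in $\ell_1$ norm. The limit of (1) therefore separates into the problems $\min_f\,(z_c-f)^2+2|f|/\gamma$, with solutions
$$
f_c=\operatorname{sign}(z_c)\,(|z_c|-1/\gamma)_+.
$$
When $c_m=c$, the limiting residual norm $r_c$ is given by
$$
r_0^2=\rho^2+\sum_{c=1}^q\min(z_c^2,4),\qquad r_0^2-r_c^2=\min(z_c^2,4)-\min(z_c^2,1)\quad(c\ge1). \tag{7}
$$
Minimizers of (1) stay bounded by Lemma 1, and their cluster points solve the limit problem. Hence $e^m(\psi_{\mathbf c})\to r_{c_m}/R$ pointwise and, by dominated convergence, in $L^1$.

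For $c\ge1$, (7) gives $0\le r_0-r_c\le\frac3{2\rho}\mathbf 1\{|z_c|>1\}$. Also $P(|z_c|>1)\le\sigma^2$ and $E[1/\rho]\le(E[\rho^{-2}])^{1/2}=1/(\sigma\sqrt{3q-2})$. Therefore
$$
0\le\frac{E[r_0-r_c]}R\le\frac{3\sigma^2}{2R\sigma\sqrt q}=\frac34\tau\varepsilon.
$$
Let $\ell=E[r_0]/R$, so that $\ell\le\sigma/\sqrt{4q}\le b$. For small $s$, the ball of radius $\tau\varepsilon$ about $\psi_{\mathbf 0}$ covers $\Psi$, so $\mathcal N_{\tau\varepsilon}=1$. The second assumption in (3) also holds for small $s$, with
$$
\mathcal E=b-\ell+\tau\varepsilon.
$$

**The output of the algorithm.** Since $\Psi$ is finite, some iteration leaves (2) unchanged. Its parameter vector $\tilde\psi$ and the preceding coefficients are then each optimal given the other.

Fix an outcome. Every sequence $s\to0$ has a subsequence along which $\tilde\psi=\psi_{\mathbf c}$ for a fixed $\mathbf c$ and these coefficients converge. The limiting pair has the same optimality property for the limit of (2), in which the kernel penalty does not depend on $\mathbf c$.

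Let $G_m$ be the event that the training noise on graph $m$ satisfies $\|\mathbf S^m\mathbf w^m\|\le3\sigma\sqrt q$ and has $3\le|z_c|\le5$ for some $c$. Its probability tends to 1 as $q\to\infty$. Fix $q$ so that $P(G_m)\ge\frac12$ and $\varepsilon<1$.

We claim that $c_m\ge1$ and $|z_{c_m}|\ge2$ on $G_m$. Otherwise, replace $c_m$ by $c$ and keep the coefficients. This has two effects:

- The fit $f_c$ doubles, which lowers $(z_c-f_c)^2$ from 4 to $(4-|z_c|)^2\le1$.
- If $c_m\ge1$, the fit $f_{c_m}$ is halved. As $|f_{c_m}|<1$, its squared residual rises by at most $(3/2)^2-1=5/4$.

The objective would decrease, which is a contradiction. By (7), on $G_m$ we thus have $r_0^2-r_{c_m}^2=3$, and so
$$
\frac{r_0-r_{c_m}}R\ge\frac3{6R\sigma\sqrt q}=10\varepsilon.
$$
Restoring the graph index, we conclude that
$$
\limsup_{s\to0}Z(\tilde\psi)\le W:=\frac1M\sum_m\Big(\frac{r_0^m}R-10\varepsilon\mathbf 1_{G_m}\Big).
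$$

**Failure of the bound.** The summands of $W$ are i.i.d. with mean at most $\ell-5\varepsilon$, and their law does not depend on $M$. Choose $M$ so large that
$$
P(W\ge\ell-4\varepsilon)<\tau\qquad\text{and}\qquad\lim_{s\to0}V=\frac{2(4q+2)\sigma^2}{MR^2}<\tau\varepsilon^2.
$$
For small $s$, the right side of $(\star)$ is then at most $2\tau$, and Fatou's lemma gives $P(Z(\tilde\psi)<\ell-4\varepsilon)\ge1-\tau$. Finally,
$$
\mathrm{Err}-\mathcal E-(2+\tau)\varepsilon\ \longrightarrow\ \ell-(2+2\tau)\varepsilon>\ell-4\varepsilon,
$$
so the left side of $(\star)$ is at least $1-\tau$ for small $s$. ∎

## References

[1] O. F. Kar, G. Turhan, and E. Vural, "Graph signal inference by learning narrowband spectral kernels," arXiv:2502.13686, 2025.

[2] D. Thanou, D. I. Shuman, and P. Frossard, "Learning parametric dictionaries for signals on graphs," *IEEE Trans. Signal Process.*, vol. 62, 2014.

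[3] G. Turhan and E. Vural, "Estimating partially observed graph signals by learning spectrally concentrated graph kernels," in *Proc. IEEE MLSP*, 2021.

[4] O. F. Kar, G. Turhan, and E. Vural, "Learning graph signal representations with narrowband spectral kernels," in *Proc. IEEE MLSP*, 2022.

[5] A. Maurer and M. Pontil, "K-dimensional coding schemes in Hilbert spaces," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[6] D. Vainsencher, S. Mannor, and A. M. Bruckstein, "The sample complexity of dictionary learning," *J. Mach. Learn. Res.*, vol. 12, 2011.

[7] R. Gribonval, R. Jenatton, F. Bach, M. Kleinsteuber, and M. Seibert, "Sample complexity of dictionary learning and other matrix factorizations," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[8] N. A. Mehta and A. G. Gray, "On the sample complexity of predictive sparse coding," arXiv:1202.4050, 2012.

[9] A. Wald, "Note on the consistency of the maximum likelihood estimate," *Ann. Math. Statist.*, vol. 20, 1949.

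[10] J. R. Blum, "On the convergence of empiric distribution functions," *Ann. Math. Statist.*, vol. 26, 1955.

[11] J. DeHardt, "Generalizations of the Glivenko–Cantelli theorem," *Ann. Math. Statist.*, vol. 42, pp. 2050–2055, 1971.

[12] A. Maurer, "A bound on the deviation probability for sums of non-negative random variables," *J. Inequal. Pure Appl. Math.*, vol. 4, no. 1, art. 15, 2003.

[13] H. Eshima, A. R. Esposito, and A. Paudice, "A one-sided McDiarmid-type inequality for heavy tails via reverse KL tensorization," arXiv:2610.21103, 2026.
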